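\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\kP}{\kappa_{\mathcal{P}}}
\newcommand{\kH}{\hat\kappa_{\mathcal{P}}}

\title{Embedding the Preconditioner into the Estimating Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct an accelerated gradient method for smooth and strongly convex minimization whose rate is governed by the best preconditioner in a given convex family $\cP$. The method is told neither that preconditioner nor the condition number $\kP$ it achieves. Dosti, Vorobyov and Charalambous state a bound of $\sqrt{\kappa/2}\,\ln(1/\epsilon)$ iterations, to leading order, and the minimax value in terms of the Euclidean condition number $\kappa$ is now known to be about $\frac12\sqrt{\kappa}\,\ln(1/\epsilon)$. We prove the bound $\frac12\sqrt{\kP}\,\ln(1/\epsilon)$, where $\kP$ can be smaller than $\kappa$ by an arbitrary factor. Learning the preconditioner adds $d\sqrt{\kP}$ gradient calls, where $d=\dim\cP$, times a factor that is polylogarithmic in the problem parameters and in $\ln(1/\epsilon)$. If the Hessian is Lipschitz continuous, the same method attains the heavy-ball constant $\frac14$, with the condition number evaluated at the minimizer. Both linear rates are optimal among dimension-free guarantees. The main tool is a sequence of estimating functions that are jointly convex in the decision variable and the preconditioner.
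\end{abstract}

\section{Introduction}

Many estimation and learning tasks lead to the problem
\begin{equation}\label{prob}
\underset{x\in\mathbb{R}^n}{\text{minimize}}\; f(x),
\end{equation}
where $f$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and is accessed through a first-order oracle. Let $x^*$ be the minimizer and $x_0$ the starting point. Put $\kappa=L/\mu$ and $R_0=\|x_0-x^*\|$. For an accuracy $\epsilon\le\mu R_0^2/2$ in function value, write
\[
\Lambda=\ln\frac{\mu R_0^2}{2\epsilon}.
\]
The Fast Gradient Method (FGM), analyzed by estimating sequences, needs at most $\sqrt{\kappa}\,(\Lambda+\cO(1))$ iterations \cite{Nesterov}. Dosti, Vorobyov and Charalambous \cite{DVC} add to the estimating functions a memory term modeled on the heavy-ball method \cite{Polyak}. Their main result \cite[Theorem 2]{DVC} states an iteration bound for the resulting method, SFGM, that tends to
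\begin{equation}\label{sfgm}
\sqrt{\kappa/2}\,\big(\Lambda+\ln 5\big).
\end{equation}

The best coefficient of $\sqrt\kappa\,\Lambda$ is now understood. The Triple Momentum Method (TMM) \cite{TMM} contracts the distance to $x^*$ at the rate $1-1/\sqrt\kappa$, which gives the coefficient $\frac12$. The method ITEM \cite{ITEM} matches exactly the lower bound of \cite{DT} for the distance. For function values, the exact minimax risk and a method attaining it, ITEM-wf, were recently found by Drori \cite{Drori}. For twice continuously differentiable functions, the method of \cite{C2M} has an asymptotic rate of about $1-\sqrt{2/\kappa}$. The order $\sqrt\kappa\ln(1/\epsilon)$ is also attainable when $\mu$ and $L$ are unknown \cite{LOZ,JTZ}.

A better bound for \eqref{prob} must therefore depend on something finer than $\kappa$. The number $\kappa$ reflects the coordinates as much as the function, since changing the units of one group of variables can alter it arbitrarily. This has motivated methods that compete with the best preconditioner in a family $\cP$, whose condition number we denote by $\kP$. For diagonal matrices, Kunstner \emph{et al.} \cite{Kunstner} search the family by cutting planes and obtain the leading term $\cO(\sqrt n\,\kP\Lambda)$. Gao \emph{et al.} \cite{Gao} use online learning and obtain $\cO(\kP\Lambda)$ asymptotically. Neither bound is accelerated, so either can be worse than \eqref{sfgm}. For quadratics, a near-optimal structured preconditioner can be computed in advance \cite{JLMSST}, but a general objective has no single matrix to precondition.

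This leads us to ask whether a black-box method can converge at the optimal accelerated rate of the best preconditioner without knowing it. We show that it can. Our contributions are the following.
\begin{itemize}
\item We introduce estimating functions that take the preconditioner as a second argument and are jointly convex. When an accelerated run falls behind its predicted rate, they yield a hyperplane separating its preconditioner from all valid ones.
\item For every instance of \eqref{prob} and every compact convex family $\cP$ of dimension $d$ that contains $L^{-1}I$, our method needs at most
\[
\tfrac12\sqrt{\kP}\,\Lambda+\cO\big(d\sqrt{\kP}\,\ln^4(d\,\Gamma\kappa(3+\Lambda))\big)
\]
gradient calls, where $\Gamma$ measures the range of $\cP$ (Theorem~\ref{thm1}). It uses no function values.
\item If the Hessian is Lipschitz continuous, the leading term of the same method is $\frac14\sqrt{\kH}\,\Lambda$, where $\kH\le\kP$ refers only to the Hessian at $x^*$ (Theorem~\ref{thm2}).
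\item Both linear rates match known lower bounds that hold even when the best preconditioner is revealed.
\end{itemize}
To our knowledge, these are the first guarantees that attain the optimal accelerated rate for an unknown matrix preconditioner. They do not lower the worst case over all functions with given $\mu$ and $L$, which is impossible by \cite{Drori}. They give a strictly faster linear rate on every function with $\kP<\kappa$.

Section~\ref{sec:prelim} gives the setting and the idea. Section~\ref{sec:method} develops the method, and Section~\ref{sec:conv} analyzes it. Examples and a discussion follow. All proofs are in the appendices, and none depends on the results of \cite{DVC}.

\section{Preliminaries and intuition}\label{sec:prelim}

For a symmetric matrix $P\succ0$, let $\|u\|_P^2=u^TPu$. Norms without a subscript are Euclidean or spectral, and $\langle G,P\rangle=\operatorname{tr}(GP)$. For $q\in(0,1)$, we call $(P,q)$ \emph{admissible} if
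\[
f-\tfrac q2\|\cdot\|_{P^{-1}}^2\quad\text{and}\quad \tfrac12\|\cdot\|_{P^{-1}}^2-f\quad\text{are convex}.
\]
Equivalently, $u\mapsto f(P^{1/2}u)$ is $q$-strongly convex with a $1$-Lipschitz gradient.

The method is given $x_0$ and a compact convex set $\cP$ of positive definite matrices, of affine dimension $d\ge1$. Examples are sets of diagonal or circulant matrices, sets with one step size for each of $d$ groups of variables, and convex hulls of candidate preconditioners. We assume $L^{-1}I\in\cP$, although the method need not know $L$. Let $\Gamma$ be the ratio of the largest to the smallest eigenvalue occurring in $\cP$. Then $P\preceq\Gamma P'$ and $\|P\|\le\Gamma/L$ for all $P,P'\in\cP$. Define
\begin{equation}
\kP=\min\{c\ge2:\ (P,1/c)\text{ is admissible for some }P\in\cP\}.
\end{equation}
The minimum exists by compactness, and $\kP\le\max\{2,\kappa\}$. The restriction $c\ge2$ keeps the contraction factors away from zero.

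For the second theorem only, we assume that $f$ is twice continuously differentiable and that
\begin{equation}\label{hess}
\|\nabla^2f(x)-H\|\le M\|x-x^*\|\quad\text{for all }x,\qquad H=\nabla^2f(x^*).
\end{equation}
In that case we define
\begin{equation}
\kH=\min\{c\ge2:\ c^{-1}P^{-1}\preceq H\preceq P^{-1}\text{ for some }P\in\cP\}\le\kP .
\end{equation}

We use two published facts. First, let $F$ be $q$-strongly convex with a $1$-Lipschitz gradient, and let $g=\nabla F(y)$ and $g'=\nabla F(y')$. Then \cite[Theorem 4]{THG}
\begin{equation}\label{interp}
F(y)\ge F(y')+g'^T(y-y')+\tfrac12\|g-g'\|^2+\tfrac{q}{2(1-q)}\|(y-g)-(y'-g')\|^2 .
\end{equation}
Second, a hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of the volume on either side \cite{Grunbaum}.

The plan is to guess $(P,q)$, run an optimal method for this guess, and learn from a failure. The difficulty is that a slow run does not show directly how $P$ should change. The convergence proof uses inequalities between the iterates and $x^*$, and these cannot be checked. We therefore treat $x^*$ and the preconditioner as a single unknown. The constraints on this pair turn out to be convex, so minimizing over the first component leaves a convex constraint on the preconditioner alone.

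\section{The Proposed Method}\label{sec:method}

We first construct the estimating functions. We then describe two types of runs and combine them into one method.

\begin{definition}\label{def}
Let $q,\rho\in(0,1)$, let $y_0,y_1,\dots$ be arbitrary points, and put $g_i=\nabla f(y_i)$. For $x\in\mathbb{R}^n$ and $Q\succ0$, let
\[
b_i=g_i-qQ^{-1}(y_i-x),\qquad c_i=y_i-x-Qg_i .
\]
The \emph{joint estimating functions} are given by $\Phi_{-1}=0$, $c_{-1}=0$ and
\begin{equation}\label{phi}
\Phi_i(x,Q)=\rho^2\Phi_{i-1}(x,Q)-b_i^T(c_i-\rho^2c_{i-1}).
\end{equation}
\end{definition}

Our first lemma is the weighted off-by-one inequality of \cite{LRP}, written in the metric of $Q$.

\begin{lemma}\label{lem:valid}
If $(Q,q)$ is admissible, then $\Phi_i(x^*,Q)\le0$ for all $i\ge0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:valid}.\end{proof}

The individual increments in \eqref{phi} need not be convex, but their weighted sum is. The method rests on this observation.

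\begin{lemma}\label{lem:convex}
Each $\Phi_i$ is differentiable and jointly convex on $\{(x,Q):Q\succ0\}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:convex}.\end{proof}

Now fix $P\succ0$ and $\rho=e^{-\theta}$, and put $\alpha=1-\rho$ and $q=q_1(\theta)\triangleq(1-\rho)^2$. Starting from $y_0$, let
\[
w_0=y_0-Pg_0,\qquad v_0=y_0-\frac{1+q}{2q}Pg_0,\qquad r=\frac{1-q}{2q}\|g_0\|_P,
\]
and for $i\ge1$ let
\begin{equation}\label{tmm}
y_i=\frac{\rho w_{i-1}+2\alpha v_{i-1}}{1+\alpha},\qquad w_i=y_i-Pg_i,\qquad v_i=\frac{w_i-\rho^2w_{i-1}}{\alpha}-\rho v_{i-1}.
\end{equation}
This is TMM with preconditioner $P$. Its Lyapunov identity (see \cite{ITEM}) gives the estimating functions a canonical form at $Q=P$.

\begin{lemma}\label{lem:canon}
Along \eqref{tmm}, whether or not $(P,q)$ is admissible,
\begin{equation}\label{canon}
\Phi_i(x,P)=q\big(\|x-v_i\|_{P^{-1}}^2-\rho^{2i}r^2\big).
\end{equation}
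\end{lemma}
\begin{proof}See Appendix~\ref{app:canon}.\end{proof}

For an admissible guess, $x^*$ thus lies in a sequence of shrinking balls, as in geometric descent \cite{BLS}. Two consecutive balls that are far apart refute the guess.

We now define a \emph{run}. Its parameters $T,\theta,P$ satisfy
\begin{equation}\label{standing}
T\ge150,\qquad 100/T\le\theta\le2,\qquad P\in(1-2/T)\cP .
\end{equation}
It starts from a point $y_0$ with known gradient and makes at most $T$ calls. After computing $g_i$, $i\ge1$, it applies a \emph{consistency test}, described below. If this test fails, the run stops and returns a symmetric matrix $G$. Otherwise it applies the \emph{decay test}
\begin{equation}\label{decay}
\|g_i\|\le(\Gamma T)^2\rho^i\|g_0\|.
\end{equation}
If \eqref{decay} fails, the run stops and returns $G=0$.

A \emph{triple momentum run} follows \eqref{tmm}. Its consistency test is
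\begin{equation}\label{test1}
\|v_i-v_{i-1}\|_{P^{-1}}\le2\rho^{i-1}r .
\end{equation}
On failure it returns $G=\nabla_Q(\Phi_i+\Phi_{i-1})(\bar x,P)$, where $\bar x=(v_i+v_{i-1})/2$. This matrix is computed from the data of the run, without further calls.

\begin{lemma}\label{lem:tmm}
If a triple momentum run stops, then $\langle G,Q-P\rangle<0$ for every $Q$ such that $(Q,q_1(\theta))$ is admissible.
\end{lemma}
\begin{proof}See Appendix~\ref{app:tmm}.\end{proof}

A \emph{heavy-ball run} uses Polyak's tuning for $q=q_2(\theta)\triangleq(1-\rho)^2/(1+\rho)^2$:
\begin{equation}\label{hb}
y_{i+1}=y_i-(1+\rho)^2Pg_i+\rho^2(y_i-y_{i-1}),\qquad y_{-1}=y_0 .
\end{equation}
With $\delta_i=y_i-y_{i-1}$ and $\Delta_i=g_i-g_{i-1}$, define the convex function
\[
F_i(Q)=\|\Delta_i\|_Q^2+q\|\delta_i\|_{Q^{-1}}^2-(1+q)\Delta_i^T\delta_i .
\]
The consistency test is $F_i(P)\le0$. On failure the run returns $G=\nabla F_i(P)$.

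\begin{lemma}\label{lem:hb}
Assume \eqref{hess} and
\begin{equation}\label{local}
M\|\nabla f(y_0)\|\le\mu^2(\Gamma T)^{-9}.
\end{equation}
If a heavy-ball run stops, then $\langle G,Q-P\rangle<0$ for every $Q\succ0$ such that
\begin{equation}\label{margin}
q_2(\theta)Q^{-1}\preceq(1-1/T)H,\qquad(1+1/T)H\preceq Q^{-1}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:hb}.\end{proof}

Algorithm~\ref{alg} feeds these hyperplanes to the center of gravity method. The idea of cutting a set of preconditioners is due to \cite{Kunstner}, where each cut comes from a single gradient step. The algorithm also keeps an upper estimate $\bar\theta$ of the attainable exponent, which it lowers in steps that shrink over time. The \emph{incumbent} is a queried point with the smallest gradient norm so far. We denote by $x_k$ the incumbent after $k$ calls, not counting the call at $x_0$. If a zero gradient is found, the problem is solved, so we disregard this case.

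\begin{algorithm}[ht]
\caption{Proposed Method}\label{alg}
\begin{algorithmic}
\STATE Given $x_0$ and $\cP$, evaluate $\nabla f(x_0)$.
\FOR{stages $s=1,2,\dots$}
\STATE Set $T=2^{s+2}$, $\lambda=\ln(\Gamma T)$, $N=\lceil3d\lambda\rceil$, $J=12N\lambda$ and $\bar\theta=2$.
\FOR{phases $j=1,\dots,s$, each interrupted once it has made $2^j$ calls}
\STATE Set $h=J/2^j$.
\WHILE{$\bar\theta\ge3h$}
\STATE Set $\theta=\bar\theta-2h$.
\FOR{each of the two types of run}
\STATE Set $K=(1-2/T)\cP$.
\FOR{$N$ repetitions}
\STATE Let $P$ be the centroid of $K$.
\STATE Run from the incumbent with parameters $T,\theta,P$, and obtain $G$.
\STATE Set $K\leftarrow\{Q\in K:\langle G,Q-P\rangle\le0\}$.
\ENDFOR
\ENDFOR
\STATE Set $\bar\theta\leftarrow\bar\theta-h$.
\ENDWHILE
\STATE Spend any remaining calls of the phase at the incumbent.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Centroids and volumes are taken in the affine hull of $(1-2/T)\cP$. Every cut passes through a relative interior point, so $K$ remains a $d$-dimensional convex body. We have $\lambda>2$ and $J\ge100$. Whenever a run takes place, $100/T\le h\le2/3$ and $h\le\theta\le2$, so \eqref{standing} holds.

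\section{Convergence analysis}\label{sec:conv}

The target exponents are
\[
\theta_1=-\ln\Big(1-\frac1{\sqrt{\kP}}\Big)\ge\frac1{\sqrt{\kP}},\qquad
\theta_2=\ln\frac{\sqrt{\kH}+1}{\sqrt{\kH}-1}\ge\frac2{\sqrt{\kH}} .
\]
Both are less than $2$, and $q_1(\theta_1)=1/\kP$, $q_2(\theta_2)=1/\kH$. We first show that $\bar\theta$ never drops below its target.

\begin{lemma}\label{lem:level}
Algorithm~\ref{alg} maintains $\bar\theta\ge\theta_1$. Under \eqref{hess}, it also maintains $\bar\theta\ge\theta_2$ throughout every stage whose initial incumbent satisfies \eqref{local}.
\end{lemma}
\begin{proof}See Appendix~\ref{app:level}.\end{proof}

A phase may lower $\bar\theta$ many times, and each decrease involves $2N$ restarts. In that event, however, the preceding phase ran faster than the target rate. The next lemma shows that this surplus pays for the restarts.

\begin{lemma}\label{lem:stage}
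Suppose $\bar\theta\ge\theta_*\ge0$ throughout stage $s$. Then the first $m$ calls of the stage decrease the logarithm of the incumbent's gradient norm by at least $m\theta_*-4sJ$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:stage}.\end{proof}

To state the main results, let
\[
\ell_k=\ln(8\Gamma k),\qquad \cL(A)=\ln\big(d\,\Gamma\kappa(3+A)\big).
\]
All constants hidden in $\cO(\cdot)$ are absolute.

\begin{theorem}\label{thm1}
For every $k\ge1$, Algorithm~\ref{alg} satisfies
\begin{align}
\|\nabla f(x_k)\|&\le e^{175d\ell_k^4}\Big(1-\frac1{\sqrt{\kP}}\Big)^{k}\|\nabla f(x_0)\|,\label{main1}\\
f(x_k)-f(x^*)&\le\frac{\kappa^2\mu R_0^2}{2}\,e^{350d\ell_k^4}\Big(1-\frac1{\sqrt{\kP}}\Big)^{2k}.\label{main2}
\end{align}
The number of calls needed for accuracy $\epsilon\le\mu R_0^2/2$ is at most
\begin{equation}\label{count1}
\tfrac12\sqrt{\kP}\,\Lambda+\cO\big(d\sqrt{\kP}\,\cL(\Lambda)^4\big).
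\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:thm1}.\end{proof}

\begin{theorem}\label{thm2}
Assume \eqref{hess}, and let $\Lambda_M=\ln(1+MR_0/\mu)$. There is a number $\bar k=\cO\big(\sqrt{\kP}\,(\Lambda_M+d\cL(\Lambda_M)^4)\big)$ such that, for every $k\ge1$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{main3}
\|\nabla f(x_k)\|\le e^{175d\ell_k^4}\Big(\frac{\sqrt{\kH}-1}{\sqrt{\kH}+1}\Big)^{k-\bar k}\|\nabla f(x_0)\| .
\end{equation}
The number of calls needed for accuracy $\epsilon\le\mu R_0^2/2$ is at most
\begin{equation}\label{count2}
\tfrac14\sqrt{\kH}\,\Lambda+\cO\Big(\sqrt{\kP}\,\big(\Lambda_M+d\,\cL(\Lambda+\Lambda_M)^4\big)\Big).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:thm2}.\end{proof}

Both contraction factors are optimal. By \cite[Corollary 3]{DT}, if $n\ge2k+1$, every deterministic method with $k$ calls has worst-case error at least
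\[
\tfrac\mu2\big(1-1/\sqrt\kappa\big)^{2k}R_0^2
\]
on \eqref{prob}. In sufficiently high dimension, its worst-case error on quadratics is at least \cite{Nemirovski}
\[
\tfrac\mu2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}R_0^2 .
\]
Apply these bounds with $\kappa=c\ge2$. The hard functions have $\kP\le c$, as certified by the known matrix $L^{-1}I$, and the quadratic ones have $M=0$. Hence, on the class $\kP\le c$, neither contraction factor can be reduced in a bound whose prefactor is $e^{o(k)}$ uniformly in $n$.

Some dependence on $d$ is also necessary. For $\cP=\{P:L^{-1}I\preceq P\preceq\mu^{-1}I\}$ we have $\Gamma=\kappa$, and every quadratic has $\kP=2$. A version of \eqref{main2} without $d$ would then contradict the quadratic lower bound at $\kappa=100$.

Table~\ref{tab} compares the leading terms. The ratio of \eqref{count1} to \eqref{sfgm} tends to $\sqrt{\kP/(2\kappa)}$ as $\epsilon\to0$. The gain is not confined to high accuracy: for $\Lambda\ge1$, the whole of \eqref{count1} is below $\frac12\sqrt\kappa\,\Lambda$ once $\kappa/\kP$ exceeds a constant multiple of $d^2\cL(\Lambda)^8$. If $\kP$ is close to $\kappa$ and $\Lambda$ is moderate, the learning term dominates and the earlier bounds are better.

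\begin{table}[ht]
\centering
\caption{Coefficient of $\Lambda$ in the bound on the number of calls}\label{tab}
\begin{tabular}{lll}
\hline
Method & Additional setting & Coefficient\\
\hline
FGM \cite{Nesterov} & none & $\sqrt\kappa$\\
SFGM, as stated in \cite{DVC} & none & $\sqrt{\kappa/2}$\\
TMM, ITEM, ITEM-wf \cite{TMM,ITEM,Drori} & none & $\frac12\sqrt\kappa$\\
Van Scoy and Lessard \cite{C2M} & continuous Hessian & about $\sqrt{\kappa/8}$\\
Multidimensional backtracking \cite{Kunstner} & diagonal $\cP$ & $\cO(\sqrt n\,\kP)$\\
Online scaling \cite{Gao} & convex $\cP$ & $\cO(\kP)$\\
Theorem~\ref{thm1} & convex $\cP$ & $\frac12\sqrt{\kP}$\\
Theorem~\ref{thm2} & convex $\cP$ and \eqref{hess} & $\frac14\sqrt{\kH}$\\
\hline
\end{tabular}
\end{table}

\section{Examples}

The following illustrations are analytical. We report no numerical experiments.

\subsection{Variables in different units}

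Let $f(x',x'')=F(x',\sigma x'')$, where $F$ is $\frac12$-strongly convex with a $1$-Lipschitz gradient and $\sigma\in[\Gamma^{-1/2},1]$ is unknown. The two blocks may have any size and may be coupled. Take $\cP=\{\operatorname{diag}(I,pI):1\le p\le\Gamma\}$. Then $d=1$, and $p=\sigma^{-2}$ shows that $\kP=2$.

For $\sigma^2=1/\Gamma$ we have $\kappa=\Theta(\Gamma)$. The Euclidean guarantees are then of order $\sqrt\Gamma\,\Lambda$, whereas \eqref{count1} is $\cO(\Lambda+\ln^4(\Gamma(3+\Lambda)))$. This gap does not come from loose analysis of the earlier methods. For $F=\frac12\|\cdot\|^2$, ITEM with the exact $\mu$ and $L$ attains its worst-case bound \cite[Lemma 2]{ITEM}.

\subsection{Quadratic and logistic losses}

The experiments in \cite{DVC} concern regularized quadratic and logistic losses. The first satisfies \eqref{hess} with $M=0$, and the second satisfies it because its third derivative is bounded. Theorem~\ref{thm2} therefore applies to both. Its leading term is smaller than that of \eqref{sfgm} by the factor $\sqrt{8\kappa/\kH}$.

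\section{Conclusion and Discussion}

Making the preconditioner an argument of the estimating functions turns each failed accelerated run into a cutting plane. The resulting method converges at the optimal linear rate of the best preconditioner in a convex family. When the Hessian is Lipschitz continuous, it converges at the corresponding heavy-ball rate.

Our bounds count gradient calls only. Centroids are expensive to compute for large $d$, and the constants are large, so a practical variant needs further work. We also do not know whether the learning term must be proportional to $d\sqrt{\kP}$. Keeping the estimating function across cuts, instead of restarting, might reduce it. Composite objectives and nonconvex families, such as Kronecker products, are further open directions.

\appendices

\section{Proof of Lemma~\ref{lem:valid}}\label{app:valid}

The change of variables $u=Q^{-1/2}(y-x^*)$ preserves the products $b_i^Tc_l$, so we may assume $Q=I$ and $x^*=0$. Define
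\[
\psi_i=(1-q)\big(f(y_i)-f(x^*)-\tfrac12\|g_i\|^2\big)-\tfrac q2\|c_i\|^2 .
\]
Include an index $*$ for the minimizer, so that $\psi_*=0$ and $b_*=c_*=0$. Inequality \eqref{interp} can be written as
\[
f(y_l)-\tfrac12\|g_l\|^2\ge f(y_i)-\tfrac12\|g_i\|^2+g_i^T(c_l-c_i)+\tfrac q{2(1-q)}\|c_l-c_i\|^2 .
\]
Since $b_i=(1-q)g_i-qc_i$, this is equivalent to $\psi_l\ge\psi_i+b_i^T(c_l-c_i)$. In particular,
\[
0\le\psi_i\le b_i^Tc_i,\qquad \psi_i\le\psi_{i-1}+b_i^T(c_i-c_{i-1})\quad(i\ge1).
\]
The first upper bound gives $\Phi_0\le-\psi_0$. Combining the two upper bounds with weights $1-\rho^2$ and $\rho^2$ gives $\psi_i\le\rho^2\psi_{i-1}+b_i^T(c_i-\rho^2c_{i-1})$. By induction, $\Phi_i\le-\psi_i\le0$.

\section{Proof of Lemma~\ref{lem:convex}}\label{app:convex}

Put $e_l=y_l-x$ and $e_{-1}=g_{-1}=0$. The $l$th increment in \eqref{phi} equals
\[
q\,e_l^TQ^{-1}(e_l-\rho^2e_{l-1})+g_l^TQ(g_l-\rho^2g_{l-1})-g_l^T(e_l-\rho^2e_{l-1})-q\,e_l^T(g_l-\rho^2g_{l-1}).
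\]
The last three terms are affine in $(x,Q)$. Let $z_l=\rho^{i-l}e_l$, and write $|\cdot|$ for $\|\cdot\|_{Q^{-1}}$. The first terms, summed with their weights $\rho^{2(i-l)}$, give $q$ times
\[
\sum_{l=0}^i|z_l|^2-\rho\sum_{l=1}^iz_l^TQ^{-1}z_{l-1}
=(1-\rho)\sum_{l=0}^i|z_l|^2+\frac\rho2\Big(|z_0|^2+|z_i|^2+\sum_{l=1}^i|z_l-z_{l-1}|^2\Big).
\]
Each $z_l$ is affine in $x$. The function $z^TQ^{-1}z=\sup_u(2u^Tz-u^TQu)$ is jointly convex in $(z,Q)$, and it is differentiable for $Q\succ0$. This proves the lemma.

\section{Proof of Lemma~\ref{lem:canon}}\label{app:canon}

Since $(1-\rho^2)/\alpha-\rho=1$, the recursion \eqref{tmm} commutes with translations. After a change of variables we may thus assume $P=I$ and $x=0$. Then
\[
\Phi_0=q\|y_0\|^2-(1+q)g_0^Ty_0+\|g_0\|^2=q(\|v_0\|^2-r^2).
\]
For $i\ge1$ we have $c_i=w_i$, so $c_i-\rho^2c_{i-1}=\alpha(v_i+\rho v_{i-1})$. Using $1-q=\rho(1+\alpha)$, we also have
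\begin{equation}\label{bi}
b_i=g_i-qy_i=(1-q)y_i-w_i=\rho^2w_{i-1}+2\alpha\rho v_{i-1}-w_i=\alpha(\rho v_{i-1}-v_i).
\end{equation}
Hence $\Phi_i=\rho^2\Phi_{i-1}+q(\|v_i\|^2-\rho^2\|v_{i-1}\|^2)$, and \eqref{canon} follows by induction.

\section{Proof of Lemma~\ref{lem:tmm}}\label{app:tmm}

We first show that the decay test never stops the run. Suppose \eqref{test1} holds at steps $1,\dots,i$, and use coordinates in which $P=I$. The vectors $u_l=w_l-v_l$ satisfy
\[
\|u_0\|=r,\qquad u_l=\rho^2u_{l-1}-\rho(v_l-v_{l-1}).
\]
By induction, $\|u_l\|\le2\rho^lr/\alpha$ for $l\le i$. Identity \eqref{bi}, with the origin placed at $v_{i-1}$, gives
\[
g_i=\frac{\alpha^2\rho}{1+\alpha}u_{i-1}-\alpha(v_i-v_{i-1}).
\]
Therefore $\|g_i\|_P\le4\alpha\rho^{i-1}r\le\frac2{\alpha\rho}\rho^i\|g_0\|_P$ in the original coordinates. By \eqref{standing}, $\alpha\ge\theta/3\ge33/T$ and $\rho>1/8$, so $2/(\alpha\rho)\le T$. Passing to the Euclidean norm costs at most a factor $\sqrt\Gamma$. Thus \eqref{decay} holds at step $i$.

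A run that stops must therefore violate \eqref{test1} at some step $i$. Let $\Psi=\Phi_i+\Phi_{i-1}$. By Lemma~\ref{lem:canon}, $\nabla_x\Psi(\bar x,P)=0$ and
\[
\Psi(\bar x,P)=q\Big(\tfrac12\|v_i-v_{i-1}\|_{P^{-1}}^2-(1+\rho^2)\rho^{2i-2}r^2\Big)>0 .
\]
If $(Q,q)$ is admissible, Lemmas~\ref{lem:valid} and~\ref{lem:convex} give
\[
0\ge\Psi(x^*,Q)\ge\Psi(\bar x,P)+\langle G,Q-P\rangle>\langle G,Q-P\rangle .
\]

\section{Proof of Lemma~\ref{lem:hb}}\label{app:hb}

Let the run stop at step $i\le T$, and put $\gamma=(1+\rho)^2\le4$. For $l<i$ we have $\|g_l\|\le(\Gamma T)^2\|g_0\|$. From $\delta_{l+1}=\rho^2\delta_l-\gamma Pg_l$ and $\|P\|\le\Gamma/L$, we obtain $\|\delta_{l+1}\|\le4(\Gamma T)^3\|g_0\|/L$ for $l<i$. Since $\|y_0-x^*\|\le\|g_0\|/\mu$, the points $y_0,\dots,y_i$ lie within $(\Gamma T)^5\|g_0\|/\mu$ of $x^*$.

Let $H_l$ be the average of $\nabla^2f$ on the segment $[y_{l-1},y_l]$, so that $\Delta_l=H_l\delta_l$. By \eqref{hess} and \eqref{local},
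\begin{equation}\label{close}
\|H_l-H\|\le\mu(\Gamma T)^{-4},\qquad1\le l\le i .
\end{equation}

Suppose that all consistency tests up to and including step $i$ hold. We show that \eqref{decay} then holds as well. Define $y_{i+1}$ by \eqref{hb}, and put
\[
u_l=\rho^{-l}P^{-1/2}\delta_l,\qquad S_l=P^{1/2}H_lP^{1/2},\qquad A_l=\frac{(1+\rho^2)I-\gamma S_l}{2\rho}.
\]
Then $u_0=0$, $\|u_1\|=\gamma\|g_0\|_P/\rho$, and $u_{l+1}+u_{l-1}=2A_lu_l$ for $1\le l\le i$. Because
\[
A_l^2-I=\frac{\gamma^2}{4\rho^2}(S_l-qI)(S_l-I),
\]
the test $F_l(P)\le0$ says that $\|A_lu_l\|\le\|u_l\|$. Hence the energy $E_l=\|u_l\|^2-u_{l+1}^Tu_{l-1}$ satisfies
\begin{equation}\label{energy}
E_l=\tfrac14\|u_{l+1}-u_{l-1}\|^2+\|u_l\|^2-\|A_lu_l\|^2\ge\tfrac14\|u_{l+1}-u_{l-1}\|^2 .
\end{equation}
Moreover $E_1=\|u_1\|^2$, and the symmetry of the $A_l$ gives
\[
E_{l+1}-E_l=2u_{l+1}^T(A_l-A_{l+1})u_l,\qquad 1\le l<i.
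\]
Since $\gamma/\rho\le10$, \eqref{close} implies $\|A_l-A_{l+1}\|\le10\Gamma(\Gamma T)^{-4}\le T^{-3}$.

We claim that $\|u_l\|\le2l\|u_1\|$ for $l\le i+1$. This holds for $l=0,1$. If it holds up to some $l$ with $1\le l\le i$, then
\[
E_l\le\Big(1+8T^{-3}\sum_{m<l}m(m+1)\Big)\|u_1\|^2\le\big(1+\tfrac83\big)\|u_1\|^2\le4\|u_1\|^2 .
\]
By \eqref{energy}, $\|u_{l+1}\|\le\|u_{l-1}\|+4\|u_1\|\le2(l+1)\|u_1\|$, which proves the claim. From $\gamma Pg_i=\rho^2\delta_i-\delta_{i+1}$ we get
\[
\|g_i\|_P\le\frac{\rho^{i+1}}\gamma\big(\|u_i\|+\|u_{i+1}\|\big)\le(4i+2)\rho^i\|g_0\|_P .
\]
As $(4T+2)\sqrt\Gamma\le(\Gamma T)^2$, \eqref{decay} holds. This contradicts the assumption that the run stops at step $i$.

Therefore $F_i(P)>0$ and $G=\nabla F_i(P)$. Let $Q$ satisfy \eqref{margin}. By \eqref{close} and $H\succeq\mu I$, the spectrum of $S=Q^{1/2}H_iQ^{1/2}$ lies in $[q,1]$. With $z=Q^{-1/2}\delta_i$, convexity of $F_i$ gives
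\[
0\ge z^T(S-qI)(S-I)z=F_i(Q)\ge F_i(P)+\langle G,Q-P\rangle>\langle G,Q-P\rangle .
\]

\section{Proof of Lemma~\ref{lem:level}}\label{app:level}

Let $\nu=1$ for the first claim and $\nu=2$ for the second. Let $P_*\in\cP$ attain $\kP$ or $\kH$, respectively. A stage starts with $\bar\theta=2>\theta_\nu$, and each decrease sets $\bar\theta$ to $\theta+h$. It therefore suffices to show that, if $\theta\le\theta_\nu-h$, the $N$ runs of the corresponding type cannot all stop.

On $(0,2]$, the derivatives of $\ln q_1$ and $\ln q_2$ are $2/(e^\theta-1)$ and $2/\sinh\theta$. Both exceed $1/4$. Since $100/T\le h\le2/3$,
\begin{equation}\label{qgap}
q_\nu(\theta)\le e^{-h/4}q_\nu(\theta_\nu)\le(1-h/8)q_\nu(\theta_\nu)\le(1-4/T)q_\nu(\theta_\nu).
\end{equation}
Put $t=1/(\Gamma T)$ and $K_*=(1-2/T)\big((1-t)P_*+t\cP\big)$. This is a subset of the initial $K$, with relative volume $t^d=e^{-d\lambda}$. Every $Q\in K_*$ satisfies
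\[
(1-3/T)P_*\preceq Q\preceq(1-1/T)P_*,
\]
or equivalently $(1-3/T)Q^{-1}\preceq P_*^{-1}\preceq(1-1/T)Q^{-1}$. For $\nu=1$, this and \eqref{qgap} show that $(Q,q_1(\theta))$ is admissible. For $\nu=2$, they show that $Q$ satisfies \eqref{margin}. In the latter case \eqref{local} holds for every run of the stage, because the incumbent's gradient norm never increases.

By Lemma~\ref{lem:tmm} or Lemma~\ref{lem:hb}, every stopped run returns $G$ with $\langle G,Q-P\rangle<0$ on $K_*$. The cut thus retains $K_*$, and its linear functional is not constant on $K$. By Gr\"unbaum's inequality, $N$ such cuts would leave a relative volume of at most
\[
(1-1/e)^N\le e^{-3d\lambda/e}<e^{-d\lambda}.
\]
This contradicts $K_*\subseteq K$.

\section{Proof of Lemma~\ref{lem:stage}}\label{app:stage}

By \emph{progress} we mean the decrease in the logarithm of the incumbent's gradient norm. Consider a run that has made $i\ge1$ calls, whether or not it has stopped. Inequality \eqref{decay} holds at step $i-1$, so the progress of the run is at least $(i-1)\theta-2\lambda\ge i\theta-3\lambda$. A pass through the while loop contains at most $2N$ runs. Its progress is therefore at least $\theta$ per call, minus $6N\lambda=J/2$.

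Truncate the stage after $m$ calls. Let $m_j\le2^j$ be the number of calls in phase $j$, and let $h_j=J/2^j$. Write the last value of $\bar\theta$ in that phase as $\theta_*+\eta_j$, where $\eta_j\ge0$, and put $\eta_0=2-\theta_*$.

Phase $j$ begins at most $1+(\eta_{j-1}-\eta_j)/h_j$ passes, and each uses an exponent $\theta\ge\theta_*+\eta_j-3h_j$. Calls are spent at the incumbent only if this last quantity is negative. The progress of the phase is thus at least
\[
m_j(\theta_*+\eta_j-3h_j)-\frac J2\Big(1+\frac{\eta_{j-1}-\eta_j}{h_j}\Big)
\ge m_j\theta_*+m_j\eta_j-2^{j-1}\eta_{j-1}-\frac72J .
\]
Every phase before the last has $m_j=2^j$, so the terms in $\eta_j$ telescope. The total progress is at least $m\theta_*-\eta_0-\frac72sJ\ge m\theta_*-4sJ$.

\section{Proof of Theorem~\ref{thm1}}\label{app:thm1}

Stage $s$ begins after $k_s=2^{s+1}-2s-2$ calls. If call $k$ belongs to stage $s$, then $k\ge k_s+1\ge2^{s-1}$, so $2^{s+2}\le8k$. Hence $s+2\le\ell_k/\ln2$. In all stages so far we have $\lambda\le\ell_k$, $N\le\frac72d\lambda$ and $J\le42d\ell_k^2$. The losses in Lemma~\ref{lem:stage} therefore sum to at most
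\begin{equation}\label{loss}
84\,s(s+1)\,d\ell_k^2\le175\,d\ell_k^4 .
\end{equation}
Lemmas~\ref{lem:level} and~\ref{lem:stage}, with $\theta_*=\theta_1$, now give \eqref{main1}. Inequality \eqref{main2} follows from $f(x)-f(x^*)\le\|\nabla f(x)\|^2/(2\mu)$ and $\|\nabla f(x_0)\|\le LR_0$.

To count calls we use the following fact. There is an absolute constant $C\ge3$ such that, for $A\ge0$, $0<\sigma\le\sqrt{2\kappa}$ and $k\ge1$,
\begin{equation}\label{invert}
k\ge\sigma\big(A+Cd\cL(A)^4\big)\quad\Longrightarrow\quad k\ge\sigma\big(A+\ln\kappa+184\,d\ell_k^4\big).
\end{equation}
Indeed, write $k=\sigma(A+cd\cL^4)$ with $c\ge C$ and $\cL=\cL(A)\ge1$. Then $\ln\kappa\le\cL$ and
\[
\ell_k\le\ln12+\cL+4\ln\cL+\ln c\le(8+\ln c)\cL .
\]
So it suffices that $c\ge1+184(8+\ln c)^4$, which holds for all large $c$.

By \eqref{main2}, accuracy $\epsilon$ is reached when $k\theta_1\ge\Lambda/2+\ln\kappa+175d\ell_k^4$. Applying \eqref{invert} with $\sigma=\sqrt{\kP}\ge1/\theta_1$ and $A=\Lambda/2$ proves \eqref{count1}.

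\section{Proof of Theorem~\ref{thm2}}\label{app:thm2}

Let $\bar k=4\sqrt{\kP}\,(\Lambda_M+Cd\cL(\Lambda_M)^4)$, with $C$ from \eqref{invert}. Consider a stage $s$ that begins at $k=k_s\ge\bar k/4$. Then $s\ge3$ and $T\le8k$. By \eqref{main1} and \eqref{invert},
\[
M\|\nabla f(x_k)\|\le MLR_0\,e^{-\Lambda_M-\ln\kappa-9d\ell_k^4}\le\mu^2e^{-9\ell_k}\le\mu^2(\Gamma T)^{-9}.
\]
Lemma~\ref{lem:level} thus gives $\bar\theta\ge\theta_2$ in every such stage. Since $k_s\le4k_{s-1}$ for $s\ge3$, the first of these stages begins after fewer than $\bar k$ calls. Applying Lemma~\ref{lem:stage} and \eqref{loss} from that stage onward proves \eqref{main3} for $k\ge\bar k$. For $k<\bar k$, \eqref{main3} holds because the incumbent's gradient norm never increases.

As in Appendix~\ref{app:thm1}, accuracy $\epsilon$ is reached when
\[
(k-\bar k)\theta_2\ge\Lambda/2+\ln\kappa+175d\ell_k^4 .
\]
Apply \eqref{invert} with $\sigma=\sqrt{\kH}/2\ge1/\theta_2$ and $A=\Lambda/2+\bar k/\sigma$. It shows that every
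\[
k\ge\tfrac14\sqrt{\kH}\,\Lambda+\bar k+C\sigma d\,\cL(A)^4
\]
suffices. Since $\frac12\le\sigma\le\sqrt{\kP}$, we have $\cL(A)=\cO(\cL(\Lambda+\Lambda_M))$, and \eqref{count2} follows.

\end{document}
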